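\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon_n}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Efficient nonparametric inference from M/G/1 workload observations at every load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hansen and Pitts (2006) asked how to estimate the service-time distribution $B$ of an M/G/1 queue from the workload at times $0,1,\ldots,n$. Jacobovic and Kobzantsev (2026) obtained the pointwise $L^1$-risk $\cO(\log n/\sqrt n)$ for smooth $B$ with finite variance, by screening out the intervals on which the server may be idle.

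We determine the local asymptotic minimax risk of this problem, including its constant, for every arrival rate and every $B$, and we construct estimators that attain it. The rate is $1/\sqrt n$, both at a point and in the supremum norm over the whole half-line. No smoothness, moment, stationarity or stability assumption is needed, and the arrival rate is unknown.

Decompounding the screened increments is optimal precisely when the load is at least one. In a stable queue the discarded transitions strictly reduce the variance, by a factor that is unbounded in light traffic. We recover their information by using them as control variates.
\end{abstract}

\noindent Nonparametric estimation, Asymptotic efficiency, Decompounding, Control variates, M/G/1 queue.

\section{Introduction}
Periodic measurements of the work in a queue are often available when individual arrivals and service times are not. Hansen and Pitts \cite{HP} posed the problem of recovering the service-time distribution $B$ of an M/G/1 queue from such measurements, taken at times $0,1,\ldots,n$. The obstacle is that the idle time between two measurements is hidden.

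The best risk bound known to us is due to Jacobovic and Kobzantsev \cite[Theorem 2]{JK}. If $B$ is continuously differentiable, twice differentiable at $w$, and has a finite second moment, their estimator of $B(w)$ has $L^1$-risk $\cO(\log n/\sqrt n)$, whether or not the queue is stable. They keep only intervals that start with more than one unit of work, and they split the sample into two stages. They ask whether a one-stage estimator can match or improve this rate.

In this paper we find the best possible asymptotic risk. For every arrival rate and every $B$ we identify a Gaussian process $\G$ and an estimator $T_n$ such that
\[
\sqrt n\;\E\sup_{w\in S}|T_n(w)-B(w)|\longrightarrow \E\sup_{w\in S}|\G(w)|<\infty
\]
for every nonempty $S\subset(0,\infty)$. We also prove that no estimator achieves a smaller constant uniformly over a neighbourhood of the true parameter. Thus the logarithm and the regularity assumptions are removed, and the pointwise loss may be replaced by the uniform one. No sample splitting is used, which answers the question above.

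The main difficulty is the constant in the stable case. There a positive fraction of the intervals start with at most one unit of work. We call these \emph{boundary transitions}, and we show that they cannot be discarded without loss. Our tool for handling them is a pathwise identity that reduces the effect of two additional jobs to that of one. It provides the second-order expansion needed to use boundary transitions as control variates. It also provides the likelihood expansion for the lower bound, although the least favourable perturbations need not be absolutely continuous with respect to $B$.

\medskip\noindent\textbf{Related literature.}
The relevant work concerns workload observations, decompounding, and general methods of efficient estimation.

For stable queues, Hansen and Pitts \cite{HP} proved limit theorems for estimators of the workload and residual service-time distributions. Nieman, Mandjes and Ravner \cite{NMR} estimate the Laplace exponent of the input from equidistant observations, with consistency on a fixed grid and asymptotic normality at high frequency. Poisson sampling is treated by Ravner, Boxma and Mandjes \cite{RBM}, where a form of screening already appears, and by Ravner \cite{Rav}. From \cite{JK} we take the screening rule, the embedded i.i.d.\ sequence, and the idea of bounding its length below by a binomial variable.

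For i.i.d.\ compound Poisson samples, Buchmann and Gr\"ubel \cite{BG} obtained root-$n$ limits in exponentially weighted norms. We borrow their exponential tilting in Lemma~\ref{lem:stab}. Den Boer and Mandjes \cite{DM} proved the risk bound used in \cite{JK}. Following Nickl and Rei\ss\ \cite{NR}, Coca \cite{Coca} proved a uniform central limit theorem that attains the information bound of Trabs \cite{Trabs}. It assumes a logarithmic moment, and a jump law consisting of a lattice part and an absolutely continuous part with a logarithmic modulus of continuity. Our function $\psi_w$ is the influence function found in these works, so the root-$n$ rate of our preliminary estimator is what they lead one to expect. They do not cover boundary transitions, and we show that their variance is not the optimal one for a stable queue.

The use of $p$-variation norms to control remainders goes back to Young \cite{Young} and, in statistics, to Dudley \cite{Dud}. Approaching efficiency through more and more moment conditions is an idea of Chamberlain \cite{Cha}. One-step corrections and the local asymptotic minimax theorem belong to the theory of H\'ajek and Le Cam \cite{vdV,VW}. The shift of the base point in Section~\ref{sec:lower} is related to the treatment of convex tangent cones in \cite[Section 25.3]{vdV}.

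\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} describes the model and Section~\ref{sec:construction} constructs the estimators. The main theorem is stated in Section~\ref{sec:result} and proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} discusses its limitations.

\medskip\noindent\textbf{Notation.}
Let $\mathcal M$ be the convolution algebra of finite signed measures on $[0,\infty)$, with unit $\delta_0$ and exponential $e^H\equiv\sum_jH^{*j}/j!$. Let $\mathcal M_0$ consist of the measures of total mass zero. We write $Hf$ for $\int f\,\dd H$, and $f\cdot H$ for the measure with density $f$ with respect to $H$. For a finite signed measure $H$ on $\mathbb R$, let $\|H\|_1$ be its total variation norm, and put
\[
\|H\|_2\equiv\sup\Big(\sum_jH(I_j)^2\Big)^{1/2},\qquad \|H\|_\infty\equiv\sup_I|H(I)|.
\]
The first supremum is over finite families of disjoint intervals and the second over single intervals. Points and half-lines count as intervals. Then $\|H\|_\infty\le\|H\|_2\le\|H\|_1$, and for $p\in\{1,2,\infty\}$,
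\begin{equation}\label{eq:norms}
\|H*G\|_p\le\|H\|_p\|G\|_1,\qquad\|f\cdot H\|_p\le\|H\|_p.
\end{equation}
The second inequality holds when $0\le f\le1$ and the sets $\{f>s\}$ are intervals, since $f=\int_0^1\one_{\{f>s\}}\dd s$. By the first, $H\mapsto e^H$ is Lipschitz in each of the three norms on $\|\cdot\|_1$-bounded sets. For functions, $\|f\|_S\equiv\sup_{w\in S}|f(w)|$. Weak convergence of processes, written $\Rightarrow$, is in $\ell^\infty$ in the sense of \cite{VW}.

\section{Problem description}\label{sec:problem}
Let $J$ be a compound Poisson process with rate $\lambda>0$ and jump distribution $B$, where $B(0)=0$. The workload starts from a fixed $x_0\ge0$ and is
\[
W_t\equiv J_t-t+\max\Big\{x_0,\ \sup_{s\le t}(s-J_s)\Big\}.
\]
The data are $\mathcal D_n\equiv(W_0,\ldots,W_n)$. The unknown parameter $\nu\equiv\lambda B$ ranges over the set $\mathcal N$ of all nonzero finite measures on $(0,\infty)$. The load is $\rho\equiv\int z\,\nu(\dd z)\in(0,\infty]$. Put
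\[
L\equiv\nu-\lambda\delta_0,\qquad P\equiv e^L,\qquad R\equiv e^{-L}.
\]
Thus $P$ is the law of $J_1$, $R*P=\delta_0$ and $|R|\le e^{2\lambda}P$. A subscript, prime or accent on $\nu$ is inherited by the quantities derived from it.

Suppose a unit interval starts with workload $x$ and receives the jobs $\omega=(t_i,z_i)_i$, with arrival times $t_i\in[0,1]$ and sizes $z_i\ge0$. It then ends with workload
\begin{equation}\label{eq:Phi}
\Phi(x,\omega)\equiv\Big(x-1+\sum_iz_i\Big)\vee\sup_{0\le s\le1}\Big(\sum_{t_i\ge s}z_i-(1-s)\Big).
\end{equation}
Hence $(W_k)$ is a Markov chain, whose kernel we denote by $Q$. If $\rho<1$, its stationary law is given by the Pollaczek--Khinchine formula \cite{Asm},
\begin{equation}\label{eq:PK}
\pi=(1-\rho)\sum_{j\ge0}\big(\nu(z,\infty)\,\dd z\big)^{*j}.
\end{equation}
Apart from its atom $1-\rho$ at zero, $\pi$ has a density. This density is at most $\lambda$. It is bounded away from zero on $(0,1]$, because $\nu(z,\infty)\ge\lambda/2$ for small $z$. For $\rho<1$ we set
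\[
\alpha\equiv\pi(1,\infty)\in(0,\rho],\qquad\varpi\equiv\pi(\,\cdot\mid[0,1]),\qquad\Pi(\dd x,\dd y)\equiv\varpi(\dd x)Q(x,\dd y).
\]
For $\rho\ge1$ we set $\alpha\equiv1$.

Estimators are compared through their worst risk near $\nu$. Total variation alone does not control the load, so we use the metric
\[
\dist(\nu,\nu')\equiv\|\nu-\nu'\|_1+|\rho\wedge1-\rho'\wedge1|.
\]
Given $q\ge1$ and a nonempty $S\subset(0,\infty)$, the local risk of an estimator $T_n$ based on $\mathcal D_n$ is
\[
\mathfrak R_n(T_n,\eta)\equiv\sup_{\dist(\nu',\nu)<\eta}\E_{\nu'}\big(\sqrt n\,\|T_n-B'\|_S\big)^q .
\]
The loss considered in \cite{JK} corresponds to $q=1$ and $S=\{w\}$.

\section{Estimator construction}\label{sec:construction}
We first decompound the screened increments, and then correct the result using the boundary transitions. Let
\[
I_k\equiv\one_{\{W_k>1\}},\qquad X_k\equiv W_{k+1}-W_k+1,\qquad M\equiv\sum_{k<n}I_k,\qquad N\equiv n-M.
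\]
If $I_k=1$, then $X_k=J_{k+1}-J_k$. Let $\widehat P$ be the empirical law of these $M$ screened increments. Let $\widehat\Pi$ be the empirical law of the $N$ pairs $(W_k,W_{k+1})$ with $I_k=0$, and let $\widehat\varpi$ be its first marginal. Both estimators below are set to zero if an expression they need is undefined, and both are truncated to $[-1,2]$.

\subsection{Decompounding the screened increments}
Consider the measures $\nu'\ge0$ that put rational weights on the positive screened increments and no mass elsewhere. In a fixed enumeration of the weight vectors, let $\widetilde\nu$ be the first for which $\|P'-\widehat P\|_2$ is within $1/n$ of its infimum over this family. This choice is measurable, since by right-continuity $\|\cdot\|_2$ can be computed from intervals $(a,b]$ with rational endpoints. One Newton step for the equation $e^L=\widehat P$ gives the \emph{screened estimator}
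\begin{equation}\label{eq:pilot}
\check L\equiv\widetilde L+e^{-\widetilde L}*\widehat P-\delta_0\in\mathcal M_0,\qquad
\check B_n(w)\equiv\frac{\check L(0,w]}{\check L(0,\infty)}.
\end{equation}
To describe its error, define for bounded measurable $f$
\[
\mathcal Rf(u)\equiv\int f(u+z)R(\dd z)-f(0).
\]
Then
\begin{equation}\label{eq:dual}
P(\mathcal Rf)=0,\qquad G(\mathcal Rf)=(R*G)f\quad\text{for }G\in\mathcal M_0 .
\end{equation}
We will show that $\check B_n(w)-B(w)$ is to first order $\widehat P\psi_w$, where
\[
f_w\equiv\lambda^{-1}\big(\one_{(0,w]}-B(w)\one_{(0,\infty)}\big),\qquad\psi_w\equiv\mathcal Rf_w.
\]

\subsection{Boundary transitions as control variates}
Since $\check L$ may be negative on parts of $(0,\infty)$, we extend the transition kernel to signed parameters. For $K,H_1,\ldots,H_j\in\mathcal M$, let
\begin{multline*}
Q_K[H_1,\ldots,H_j](x,A)\\
\equiv\sum_{i\ge0}\frac1{i!}\int\!\!\int_{[0,1]^{j+i}}\one_A\big(\Phi(x,(t_l,z_l)_{l\le j+i})\big)\,\dd t\;(H_1\otimes\cdots\otimes H_j\otimes K^{\otimes i})(\dd z).
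\end{multline*}
The series converges in total variation, and is symmetric and multilinear in $H_1,\ldots,H_j$. We write $Q_K$ when $j=0$, and $H^{(j)}$ for $j$ copies of $H$. The binomial theorem, and the fact that jobs of size zero do not change $\Phi$, give
\begin{equation}\label{eq:Taylor}
Q_{K+H}[\cdots]=\sum_{j\ge0}\frac1{j!}Q_K[H^{(j)},\cdots],\qquad Q_K[\delta_0,\cdots]=Q_K[\cdots].
\end{equation}
In particular $Q_{K+c\delta_0}=e^cQ_K$, so $Q_L=e^{-\lambda}Q_\nu=Q$. We abbreviate $Q_L[\cdots]$ to $Q[\cdots]$. Thus $Q[\delta_{z_1},\ldots,\delta_{z_j}]$ is the transition kernel when extra jobs of sizes $z_1,\ldots,z_j$ arrive at independent uniform times. For $x\ge1$, $Q[H](x,\cdot)$ is the translate of $P*H$ by $x-1$.

For a bounded measurable $g$ on $[0,1]\times[0,\infty)$, define
\begin{equation}\label{eq:ekr}
\begin{gathered}
e_g(x,y)\equiv g(x,y)-\int g(x,y')Q(x,\dd y'),\\
k_g(z)\equiv\int\varpi(\dd x)\int g(x,y)Q[\delta_z](x,\dd y),\qquad r_g\equiv\mathcal Rk_g .
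\end{gathered}
\end{equation}
Fix an enumeration $g_1,g_2,\ldots$ of the indicators of the rectangles $[0,a_i]\times[0,b_i]$ with rational $a_i\in[0,1]$ and $b_i\ge0$. Put $d\equiv\lceil\log n\rceil$, and let $e$, $k$ and $r$ be the vectors of the functions \eqref{eq:ekr} for $g_1,\ldots,g_d$. Define $\widehat e,\widehat k,\widehat r,\widehat\psi_w$ by substituting $(\check L,\widehat\varpi)$ for $(L,\varpi)$ throughout, including in $\lambda=L(0,\infty)$ and $B(w)=L(0,w]/\lambda$.

The control variate is the mean residual $Z\equiv\widehat\Pi\,\widehat e$, which is to first order $\widehat\Pi e-\widehat Pr$. Its coefficient is obtained by ridge regression:
\begin{gather*}
\widehat\rho\equiv\int(z\wedge n^{1/4})\,\widetilde\nu(\dd z),\qquad
\widehat\tau\equiv\Big(\frac{\widehat\varpi\{0\}}{1-\widehat\rho}-1\Big)\vee0,\\
\widehat\beta(w)\equiv\Big(\widehat P(\widehat r\,\widehat r^{\top})+\widehat\tau\,\widehat\Pi(\widehat e\,\widehat e^{\top})+d^{-1}\mathrm{Id}\Big)^{-1}\widehat P(\widehat r\,\widehat\psi_w).
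\end{gather*}
Here $\widehat\tau$ estimates $\alpha/(1-\alpha)$. The \emph{corrected estimator} is
\begin{equation}\label{eq:final}
\widehat B_n(w)\equiv\check B_n(w)+\one_{E_n}\widehat\beta(w)^{\top}Z,\qquad
E_n\equiv\Big\{\frac1{\log n}\le1-\widehat\rho\le\frac{2N}n\Big\}.
\end{equation}
The correction is evaluated only on $E_n$, that is, when the queue appears stable and enough boundary transitions have been seen.

\section{Main result}\label{sec:result}
Let $\G^\circ$ be the centred Gaussian process with covariance $\alpha^{-1}P(\psi_w\psi_{w'})$. If $\rho<1$, let $\mathcal H\equiv L^2(P)\oplus L^2(\Pi)$ with the norm
\[
\|(u,v)\|_{\mathcal H}^2\equiv\frac{Pu^2}{\alpha}+\frac{\Pi v^2}{1-\alpha},
\]
and let $\phi_w$ be the projection of $(\psi_w,0)$ on the orthogonal complement of $\{(r_g,-e_g):g\text{ bounded}\}$. If $\rho\ge1$, let $\mathcal H\equiv L^2(P)$ and $\phi_w\equiv\psi_w$. Let $\G$ be the centred Gaussian process with covariance $\langle\phi_w,\phi_{w'}\rangle_{\mathcal H}$.

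Write $V^\circ(w)$ and $V(w)$ for the variances of $\G^\circ(w)$ and $\G(w)$. Then $\G=\G^\circ$ for $\rho\ge1$, while for $\rho<1$
\begin{equation}\label{eq:V}
V(w)=\inf_g\Big\{\frac{P(\psi_w-r_g)^2}{\alpha}+\frac{\Pi e_g^2}{1-\alpha}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\nu\in\mathcal N$, $x_0\ge0$, $q\ge1$ and $\emptyset\ne S\subset(0,\infty)$ be arbitrary. The processes $\G^\circ$ and $\G$ have tight versions in $\ell^\infty(0,\infty)$, and the following hold.
\begin{enumerate}
\item[(i)] The screened estimator satisfies $\sqrt n(\check B_n-B)\Rightarrow\G^\circ$ and
\[
\lim_{n\to\infty}\E_\nu\big(\sqrt n\|\check B_n-B\|_S\big)^q=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathfrak R_n(\check B_n,\eta)=\E\|\G^\circ\|_S^q<\infty.
\]
\item[(ii)] If $\rho\ne1$, the corrected estimator satisfies $\sqrt n(\widehat B_n-B)\Rightarrow\G$ and
\[
\lim_{n\to\infty}\E_\nu\big(\sqrt n\|\widehat B_n-B\|_S\big)^q=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathfrak R_n(\widehat B_n,\eta)=\E\|\G\|_S^q<\infty.
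\]
If $\rho=1$ and $\int z\log(1+z)\,\dd B(z)<\infty$, the weak convergence and the convergence of the risk at $\nu$ remain valid.
\item[(iii)] For every $\eta>0$, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \mathfrak R_n(T_n,\eta)\ge\E\|\G\|_S^q .
\]
\item[(iv)] Let $0<B(w)<1$. Then $V(w)\ge B(w)(1-B(w))/\lambda$, and $V(w)<V^\circ(w)$ if and only if $\rho<1$. For fixed $B$ with finite mean, $V(w)/V^\circ(w)\to0$ as $\lambda\downarrow0$.
\end{enumerate}
In particular, the local asymptotic minimax risk equals $\E\|\G\|_S^q$ at every $\nu\in\mathcal N$. It is attained by $\widehat B_n$ when $\rho\ne1$ and by $\check B_n$ when $\rho\ge1$.
\end{theorem}

\begin{remark}
Under the assumptions of \cite[Theorem 2]{JK}, part (ii) applies at every load and gives
\[
\sqrt n\,\E|\widehat B_n(w)-B(w)|\longrightarrow\sqrt{2V(w)/\pi},
\]
where $\pi$ here is the numerical constant. With no assumption on $B$, part (i) gives $\E\sup_{w>0}|\check B_n(w)-B(w)|=\cO(n^{-1/2})$.
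\end{remark}

\begin{remark}
Truncating the estimators to $[0,1]$ cannot increase any of these risks. We use the wider interval so that the limit is Gaussian also where $B(w)\in\{0,1\}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\subsection{Outline of the proof}
We begin with deterministic bounds on the remainders that arise from decompounding and from reflection. We then control the time the chain spends in $[0,1]$. These results reduce both estimators to martingale averages, which yields (i) and (ii). For (iii), we convert each $\phi_w$ into a perturbation of $\nu$ and prove local asymptotic normality around a slightly shifted parameter. The same perturbations give the strict inequality in (iv).

In Sections~\ref{sec:occupation}--\ref{sec:risk}, the sample $\mathcal D_n$ is generated by a parameter $\nu=\nu_n$ with $\dist(\nu_n,\nu_*)\to0$ for some $\nu_*\in\mathcal N$. The index $n$ is suppressed. Starred symbols, as well as $\G^\circ$ and $\G$, refer to $\nu_*$. By a diagonal argument, a bound on the limit superior of the risk along all such sequences is a bound on $\lim_\eta\limsup_n\mathfrak R_n$. The constant sequence gives the reverse inequality.

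We write $\eps\equiv n^{-1/2}\log n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $\cO(n^{-A})$ for every $A$. Since the estimators are bounded, such complements do not affect the risks. Positive constants $c,C$ may depend on $\nu_*$ and $q$, and statements are meant for large $n$.

\subsection{Deterministic estimates}
The first lemma is an inequality of Young's type.

\begin{lemma}\label{lem:product}
For finite signed measures on $\mathbb R$, $\|H*G\|_\infty\le3\|H\|_2\big(\|G\|_1\|G\|_\infty\big)^{1/2}$.
\end{lemma}
\begin{proof}
Fix $a>0$. Put $t_0=-\infty$ and $t_{i+1}=\inf\{t>t_i:|H(t_i,t]|\ge a\}$. By right-continuity, $|H(t_{i-1},t_i]|\ge a$ whenever $t_i$ is finite, so there are finitely many such points. Let $H'=\sum_iH(t_{i-1},t_i]\,\delta_{t_i}$, summed over them. Then $\|H-H'\|_\infty\le2a$ and $\|H'\|_1\le\|H\|_2^2/a$. By \eqref{eq:norms},
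\[
\|H*G\|_\infty\le2a\|G\|_1+\|H\|_2^2\|G\|_\infty/a.
\]
It remains to optimize over $a$.
\end{proof}

\begin{lemma}\label{lem:stab}
For each $\nu_*\in\mathcal N$ there are $\eta,C>0$ with the following property. If $\nu_1,\nu_2$ are finite nonnegative measures on $(0,\infty)$ and $\|P_i-P_*\|_\infty\le\eta$ for $i=1,2$, then
\[
\|L_i\|_1\le C,\qquad\|L_2-L_1\|_2\le C\|P_2-P_1\|_2.
\]
\end{lemma}
\begin{proof}
Since $\sum_{j\ge2}2^{1-j}/j!<1/2$, \eqref{eq:norms} shows that
\begin{equation}\label{eq:small}
\|G\|_1\le1/2\quad\Longrightarrow\quad\|G\|_2\le2\|e^G-\delta_0\|_2 .
\end{equation}
As $P_i\{0\}=e^{-\lambda_i}$, we have $\lambda_i\le\lambda_*+1$ for small $\eta$. Moreover $\nu_i\le e^{\lambda_i}P_i$. We can therefore choose $0<a<T$ and $\eta$, depending only on $\nu_*$, such that $\nu_i(0,a]\le1/8$ and $\nu_i(T,\infty)\le1/4$. Then choose $\theta$, also depending only on $\nu_*$, such that $\int e^{-\theta z}\nu_i(\dd z)\le1/4$.

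Put $\delta=\|P_2-P_1\|_2$, $H=L_2-L_1$ and $\mu=\nu_2-\nu_1$. Then $|H\{0\}|\le C\delta$, and
\[
\|e^H-\delta_0\|_2=\|R_1*(P_2-P_1)\|_2\le C\delta.
\]
The measure $e^\mu-\delta_0$ is $e^{\lambda_2-\lambda_1}$ times the restriction of $e^H$ to $(0,\infty)$, so $\|e^\mu-\delta_0\|_2\le C\delta$. Multiplication by $e^{-\theta z}$ is a homomorphism of $\mathcal M$. Hence \eqref{eq:small} and \eqref{eq:norms} give $\|e^{-\theta z}\cdot\mu\|_2\le C\delta$. Multiplying by $e^{\theta z}\one_{[0,T]}$, we find that $H'\equiv\one_{[0,T]}\cdot H$ satisfies $\|H'\|_2\le C\delta$.

The remaining part $H''=H-H'$ has $\|H''\|_1\le1/2$, and
\[
e^{H''}-\delta_0=e^{-H'}*\big[(e^H-\delta_0)-(e^{H'}-\delta_0)\big].
\]
A second application of \eqref{eq:small} gives $\|H''\|_2\le C\delta$.
\end{proof}

The next lemma contains the identity announced in the introduction and its two consequences.

\begin{lemma}\label{lem:merge}
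For $t\le t'$ and $z,z'\ge0$, with $+$ denoting the addition of a job,
\begin{equation}\label{eq:merge}
\Phi\big(x,\omega+(t,z)+(t',z')\big)=\Phi\big(x,\omega+(t,z+z')\big)\vee\Phi\big(x,\omega+(t',z')\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\|K\|_1,\|H\|_1\le A$, then uniformly in $x,b,z\ge0$,
\begin{align*}
\big|(Q_{K+H}[\delta_z]-Q_K[\delta_z])(x,[0,b])\big|&\le C_A\|H\|_\infty,\\
\big|(Q_{K+H}-Q_K-Q_K[H])(x,[0,b])\big|&\le C_A\|H\|_2^{3/2}.
\end{align*}
\item[(b)] If $\kappa\in\mathcal M$ is nonnegative and $\kappa*\kappa\le A\kappa$, then $Q[\kappa^{(j)}]\le(2+2A)^{j-1}Q[\kappa]$ for all $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the right side of \eqref{eq:Phi} with the supremum restricted to $s\le t$. Adding the job $(t,z)$ changes $\Phi$ into $\Phi\vee(\Phi_t+z)$. Adding both jobs changes it into $\Phi\vee(\Phi_{t'}+z')\vee(\Phi_t+z+z')$. This proves \eqref{eq:merge}.

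For (a), expand by \eqref{eq:Taylor}. When all arrival times and all but one of the sizes are fixed, $\{\Phi\le b\}$ is an interval in the remaining size. Its $H$-measure is at most $\|H\|_\infty$ in absolute value. When two sizes are left free, \eqref{eq:merge} shows that $\{\Phi\le b\}$ is empty or of the form $\{z+z'\le c,\ z'\le c'\}$. Its $H\otimes H$-measure is then
\[
\big(H*(\one_{[0,c']}\cdot H)\big)[0,c],
\]
which is at most $3A^{1/2}\|H\|_2^{3/2}$ in absolute value by Lemma~\ref{lem:product}. Bounding the other integrations in total variation and summing the series gives both estimates.

For (b), the left side of \eqref{eq:merge} equals one of the two terms on the right. It can thus lie in a given set only if one of them does. The minimum and the maximum of two independent uniform times have densities at most $2$. Hence, with the dots standing for further copies of $\kappa$,
\[
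Q[\kappa,\kappa,\cdots]\le2Q[\kappa*\kappa,\cdots]+2Q[\kappa,\cdots]\le(2+2A)Q[\kappa,\cdots].\qedhere
\]
\end{proof}

\subsection{Coupling and occupation times}\label{sec:occupation}
\begin{lemma}\label{lem:occ}
We have $M\ge cn$ w.o.p., and $M/n\to\alpha_*$ in probability. If $\rho_*<1$, then also:
\begin{enumerate}
\item[(a)] $\|\pi-\pi_*\|_1\to0$, the time $\sigma\equiv\min\{k:W_k=0\}$ is bounded in probability, and $n^{-1}\sum_{k<n}\chi(W_k)\to\pi_*\chi$ in probability for every bounded measurable $\chi$.
\item[(b)] For every deterministic measurable $g$ with $|g|\le1$,
\[
\mathbb P\big(N|\widehat\Pi g-\Pi g|>n\eps\big)\le Ce^{-c\log^2n},
\]
with constants that do not depend on $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $J_k-J_{k-1}>2$, then $W_k>1$. So $M$ dominates a binomial variable with parameters $n-1$ and $P(2,\infty)\to P_*(2,\infty)>0$. Hoeffding's inequality gives the first claim.

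Suppose $\rho_*\ge1$. If $W_k\le1$ and nothing arrives in $(k,k+2]$, the server is idle on $[k+1,k+2]$. Truncating the jobs at $T$ and using Doob's inequality, we get
\[
e^{-2\lambda}\E N\le\E\sup_{t\le n+1}(t-J_t)\le(n+1)\Big(1-\int(z\wedge T)\,\dd\nu\Big)^++2T\sqrt{\lambda(n+1)}.
\]
Letting $n\to\infty$ and then $T\to\infty$ yields $\E N/n\to0$.

Now suppose $\rho_*<1$. By Scheff\'e's lemma, $\nu(z,\infty)\to\nu_*(z,\infty)$ in $L^1(\dd z)$, so \eqref{eq:PK} gives $\|\pi-\pi_*\|_1\to0$. A stable chain returns to $[0,1]$ from every state, and $Q(x,\{0\})\ge e^{-\lambda}$ for $x\le1$. It therefore hits zero almost surely and regenerates there. The law of the input on a fixed time interval converges in total variation. Hence the hitting time of zero is bounded in probability, from $x_0$ as well as from $\pi$.

Two chains driven by the same input merge when the larger one hits zero, so in the last claim of (a) we may start from $\pi$. Splitting the sum into blocks of length $l$ gives
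\[
\E_\pi\Big|\frac1n\sum_{k<n}\chi(W_k)-\pi_*\chi\Big|\le\E_\pi\Big|\frac1l\sum_{k<l}\chi(W_k)-\pi_*\chi\Big|+\frac{2l\sup|\chi|}n.
\]
As $n\to\infty$, the right side tends to the corresponding expectation under $\nu_*$. This vanishes as $l\to\infty$ by the ergodic theorem. Taking $\chi=\one_{(1,\infty)}$ gives $M/n\to\alpha_*$.

For (b), put $\chi(x)=\int g(x,y)Q(x,\dd y)$, and let $\xi_1,\xi_2,\ldots$ be the successive states of the chain in $[0,1]$. Then
\[
N(\widehat\Pi g-\Pi g)=\sum_{k<n}(1-I_k)\big[g(W_k,W_{k+1})-\chi(W_k)\big]+\sum_{j\le N}\big[\chi(\xi_j)-\varpi\chi\big].
\]
The first sum is a martingale with bounded increments. The chain $(\xi_j)$ has invariant law $\varpi$ and a kernel $U\ge e^{-\lambda}\delta_0$. So $\chi^\sharp=\sum_{j\ge0}(U^j\chi-\varpi\chi)$ is bounded by $2e^\lambda$ and solves $\chi^\sharp-U\chi^\sharp=\chi-\varpi\chi$. The partial sums of the second series are therefore within $4e^\lambda$ of a martingale with bounded increments. The maximal Azuma--Hoeffding inequality over $n$ steps bounds both sums.
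\end{proof}

\subsection{The embedded i.i.d.\ sample}
By the strong Markov property, the inputs during the successive intervals with $I_k=1$ form an infinite i.i.d.\ sequence, as in \cite[Lemma 2]{JK}. The number $M$ depends on this sequence. We avoid sample splitting by using estimates that hold for all sample sizes simultaneously.

\begin{lemma}\label{lem:pilot}
Let $D\equiv R*(\widehat P-P)$. With overwhelming probability, $\|\check L\|_1\le C$ and
\[
\|\widehat P-P\|_2+\|\widetilde L-L\|_2+\|\check L-L\|_2\le C\eps,\qquad\|\check L-L-D\|_\infty\le C\eps^{3/2}.
\]
\end{lemma}
\begin{proof}
Let $G_m$ be the empirical law of $m$ independent uniform variables minus the uniform law. By Bernstein's inequality and a union bound, w.o.p.
\[
|G_m(I)|\le C\big(\eps|I|^{1/2}+\eps^2\big)
\]
for all $m\in[cn,n]$ and all intervals $I\subset[0,1]$ with endpoints in $n^{-1}\mathbb Z$. Inner and outer approximation extends this to all intervals. According to which of the two terms is larger, $G_m(I)^2$ is at most $C\eps^2|I|$ or $C\eps^2|G_m(I)|$. Summing over disjoint intervals gives $\|G_m\|_2\le C\eps$. By the quantile transformation the same bound holds for a sample from any law. Thus $\|\widehat P-P\|_2\le C\eps$ w.o.p.

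The screened intervals with exactly one arrival yield an i.i.d.\ sequence with law $B$, and w.o.p.\ at least $cn$ of them occur before time $n$. The statistician cannot identify them. Nevertheless their empirical law, multiplied by a positive rational within $1/n$ of $\lambda$, is one of the candidates $\nu'$ in the definition of $\widetilde\nu$. By the previous paragraph it satisfies $\|L'-L\|_2\le C\eps$, and so $\|P'-\widehat P\|_2\le C\eps$. It follows that $\|\widetilde P-P\|_2\le C\eps$. By Lemma~\ref{lem:stab}, $G\equiv L-\widetilde L$ has $\|G\|_1\le C$ and $\|G\|_2\le C\eps$.

Since $e^{-\widetilde L}*\widehat P=e^G*(\delta_0+D)$, the definition \eqref{eq:pilot} gives
\[
\check L-L-D=(e^G-\delta_0-G)+(e^G-\delta_0)*D.
\]
The bounds in $\|\cdot\|_1$ and $\|\cdot\|_2$ follow from \eqref{eq:norms}. The two terms on the right are convolutions of $G*G$ and of $G*D$ with measures of bounded total variation. Lemma~\ref{lem:product} gives the last bound.
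\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Before truncation,
\[
\check B_n(w)-B(w)=\frac{\lambda}{\check L(0,\infty)}\,(\check L-L)f_w.
\]
By Lemma~\ref{lem:pilot} and \eqref{eq:dual}, w.o.p.\ and uniformly in $w$,
\begin{equation}\label{eq:lin0}
\check B_n(w)-B(w)=Df_w+\cO(\eps^{3/2})=\widehat P\psi_w+\cO(\eps^{3/2}).
\end{equation}
Let $F$ be the distribution function of $P$. Represent the screened increments as $F^{-1}(U_j)$ with independent uniform $U_j$, and put $\mathbb U_m(t)=\sum_{j\le m}(\one_{\{U_j\le t\}}-t)$. The inequalities of Doob and Dvoretzky--Kiefer--Wolfowitz give, for every $q$,
\[
\E\max_{m\le l}\sup_t|\mathbb U_m(t)|^q\le C_ql^{q/2}.
\]
Since $M\ge cn$ w.o.p., all moments of $\sqrt n\sup_w|\check B_n(w)-B(w)|$ are bounded. The same inequality, applied to the increments of $\mathbb U_m$ around $m=\lfloor\alpha_*n\rfloor$, shows that $\mathbb U_M-\mathbb U_{\lfloor\alpha_*n\rfloor}=o_{\mathbb P}(\sqrt n)$ uniformly in $t$.

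By Donsker's theorem and the uniform convergence $F\to F_*$, the distribution function of $\sqrt n(\widehat P-P)$ converges weakly to $\alpha_*^{-1/2}\mathbb B\circ F_*$, where $\mathbb B$ is a Brownian bridge. The process
\[
\sqrt n\,Df_w=\sqrt n\,\lambda^{-1}\big(D[0,w]-(1-B(w))D\{0\}\big)
\]
is the image of that distribution function under a linear operator that is bounded for the supremum norm and converges in operator norm. It therefore converges weakly to a tight Gaussian process, whose covariance is that of $\G^\circ$. The moment bounds give convergence of the risks.
\end{proof}

\subsection{Risk of the corrected estimator}\label{sec:risk}
We now prove (ii). Put $\bar\rho\equiv\int(z\wedge n^{1/4})\,\dd\nu$. By Lemma~\ref{lem:pilot}, $|\widehat\rho-\bar\rho|\le Cn^{1/4}\eps$ w.o.p. If $\rho_*>1$, then $\liminf\bar\rho>1$. If $\nu=\nu_*$ has load one and satisfies the moment condition in (ii), then $1-\bar\rho=o(1/\log n)$. In both cases $E_n$ fails w.o.p., and (ii) follows from (i).

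Assume from now on that $\rho_*<1$. Then $\bar\rho\to\rho_*$, and $N/n\to1-\alpha_*\ge1-\rho_*$ in probability. So $\mathbb P(E_n)\to1$, and w.o.p.\ the event $E_n$ implies $N\ge cn$. Define the deterministic quantities
\[
\tau\equiv\frac{\varpi\{0\}}{1-\bar\rho}-1,\qquad
\beta(w)\equiv\big(P(rr^\top)+\tau\,\Pi(ee^\top)+d^{-1}\mathrm{Id}\big)^{-1}P(r\psi_w),
\]
and note that $\tau\to\alpha_*/(1-\alpha_*)>0$.

\subsubsection{Linearization}
\begin{lemma}\label{lem:lin}
With overwhelming probability, uniformly in $w$,
\[
\widehat B_n(w)-B(w)=\widehat P\psi_w+\one_{E_n}\beta(w)^\top\big(\widehat\Pi e-\widehat Pr\big)+\cO(n^{-2/3}).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:lin0} it suffices to work on $E_n$. All bounds below hold w.o.p., uniformly in $i\le d$ and $w$. Put $H=\check L-L$ and
\[
\bar k_i(z)=\int_{[0,a_i]}\widehat\varpi(\dd x)\,Q[\delta_z](x,[0,b_i]).
\]
By the proof of Lemma~\ref{lem:merge}, the integrand is nonincreasing and left-continuous in $z$, and vanishes for $z>b_i+1$. Choose $\cO(n)$ points of $[0,b_i+1]$, including the endpoints, such that $k_i$ varies by at most $1/n$ on each open interval between them. Apply Lemma~\ref{lem:occ}(b) at these points and to the right limits there. By monotonicity, $\sup_z|\bar k_i-k_i|\le C\eps$.

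We can thus write $(\bar k_i-k_i)(z)=G[z,\infty)$ with $\|G\|_1\le2$ and $\|G\|_\infty\le C\eps$. If $G^-$ is the reflection of $G$ about zero, Lemma~\ref{lem:product} gives
\[
|H(\bar k_i-k_i)|=|(H*G^-)(-\infty,0]|\le C\eps^{3/2}.
\]
Using in turn Lemma~\ref{lem:merge}(a), this estimate, and Lemma~\ref{lem:pilot} with \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:Z}
Z_i=\widehat\Pi e_i-H\bar k_i+\cO(\eps^{3/2})=\widehat\Pi e_i-Hk_i+\cO(\eps^{3/2})=\widehat\Pi e_i-\widehat Pr_i+\cO(\eps^{3/2}).
\end{equation}
Since $\Pi e_i=0$, this also gives $Z_i=\cO(\eps)$.

Next we compare the coefficients. By Lemma~\ref{lem:merge}(a), $\widehat e_i-e_i$ and $\widehat k_i-k_i$ are uniformly $\cO(\eps)$. The same holds for $\widehat r_i-r_i$ and $\widehat\psi_w-\psi_w$, because $\|e^{-\check L}\|_1\le C$, $\|e^{-\check L}-R\|_\infty\le C\eps$, and $k_i$ and $f_w$ have bounded supremum and variation. The products $r_ir_j$ and $r_i\psi_w$ also have bounded supremum and variation, so their integrals against $\widehat P-P$ are $\cO(\eps)$. Lemma~\ref{lem:occ}(b) gives $(\widehat\Pi-\Pi)(e_ie_j)=\cO(\eps)$ and, with the bound on $\widehat\rho$, $\widehat\tau-\tau=\cO(n^{1/4}\eps)$.

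The matrices and vectors defining $\widehat\beta(w)$ and $\beta(w)$ therefore differ entrywise by $\cO(n^{1/4}\eps)$. Both inverse matrices have norm at most $d$. Hence $|\beta(w)|\le Cd^{3/2}$ and $|\widehat\beta(w)-\beta(w)|\le Cd^{7/2}n^{1/4}\eps$. Together with \eqref{eq:lin0} and \eqref{eq:Z}, this gives the expansion with error $\cO(n^{-3/4}\log^6n)$. All its terms are $o(1)$, so the truncation to $[-1,2]$ is inactive.
\end{proof}

\subsubsection{Tightness and moments}
The growth of $d$ is harmless because regression is a contraction. Indeed, let $\psi=\sum_jc_j\psi_{w_j}$ be a finite linear combination. Then $\beta=\sum_jc_j\beta(w_j)$ minimizes
\begin{equation}\label{eq:ridge}
P(\psi-\beta^\top r)^2+\tau\,\Pi(\beta^\top e)^2+|\beta|^2/d
\end{equation}
over $\mathbb R^d$. Comparison with the zero vector gives
\begin{equation}\label{eq:contraction}
P(\beta^\top r)^2+\Pi(\beta^\top e)^2+|\beta|^2/d\le CP\psi^2.
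\end{equation}
Let $m_k$ denote either $I_kr(X_k)$ or $(1-I_k)e(W_k,W_{k+1})$. Both are martingale differences. Put
\[
Y_n(w)\equiv n^{-1/2}\sum_{k<n}\beta(w)^\top m_k.
\]

Apply \eqref{eq:contraction} to $\psi=\psi_w-\psi_{w'}$, and write $\delta^2=P\psi^2$. The increments of the martingale $Y_n(w)-Y_n(w')$ are at most $Cd\delta/\sqrt n$. The matrix $n^{-1}\sum_k\E(m_km_k^\top\mid W_k)$ equals $(M/n)P(rr^\top)$ in the first case. In the second case it is w.o.p.\ entrywise within $C\eps$ of $(N/n)\Pi(ee^\top)$, by Lemma~\ref{lem:occ}(b). So the predictable variation is at most $C\delta^2$ w.o.p., and at most $Cd^2\delta^2$ always.

For $q>2$, the Burkholder--Rosenthal inequality \cite[Theorem 2.12]{HH} bounds the $q$th absolute moment of a martingale, up to a constant, by the $(q/2)$th moment of its predictable variation plus the sum of the $q$th absolute moments of its increments. It gives
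\[
\E|Y_n(w)-Y_n(w')|^q\le C\delta^q .
\]
This also holds for $w'=0$, where $\psi_0=0$ and $Y_n(0)=0$.

Let $\Lambda$ be the distribution function of the finite measure $|R|*P+B$. The definition of $\psi_w$ shows that $\delta^2\le C|\Lambda(w)-\Lambda(w')|$. For the semimetric $|\Lambda(w)-\Lambda(w')|^{1/2}$, the packing numbers at scale $a\le1$ are at most $Ca^{-2}$. The process $Y_n$ is right-continuous, so the chaining bounds \cite[Theorem 2.2.4 and Corollary 2.2.5]{VW} apply. They give $\E\sup_w|Y_n(w)|^q\le C$ and, for all $a,b\in(0,1]$,
\[
\Big\|\sup_{|\Lambda(w)-\Lambda(w')|\le b^2}|Y_n(w)-Y_n(w')|\Big\|_{L^q}\le C\big(a^{1-2/q}+b\,a^{-4/q}\big).
\]
Since $\Lambda\to\Lambda_*$ uniformly, $Y_n$ is asymptotically tight.

In Lemma~\ref{lem:lin}, after multiplication by $\sqrt n$, the two versions of $Y_n$ appear with the factors $-\one_{E_n}n/M$ and $\one_{E_n}n/N$. These are bounded w.o.p.\ and converge in probability. Together with part (i), this shows that $\sqrt n(\widehat B_n-B)$ is asymptotically tight and that all moments of its supremum are bounded.

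\subsubsection{Identification of the limit}
Let $\G'$ be a tight weak limit along a subsequence, and take $\psi$ and $\beta$ as in \eqref{eq:ridge}. Up to $o_{\mathbb P}(1)$, the variable $\sqrt n\sum_jc_j(\widehat B_n-B)(w_j)$ equals
\[
\frac1{\sqrt n}\sum_{k<n}\Big[\frac{I_k}{\alpha_*}(\psi-\beta^\top r)(X_k)+\frac{1-I_k}{1-\alpha_*}\,\beta^\top e(W_k,W_{k+1})\Big].
\]
This martingale has increments $\cO(d/\sqrt n)$ and predictable variation $v_n+o_{\mathbb P}(1)$, where
\[
v_n\equiv\frac{P(\psi-\beta^\top r)^2}{\alpha_*}+\frac{\Pi(\beta^\top e)^2}{1-\alpha_*}
\]
is bounded. Pass to a further subsequence with $v_n\to v$. By the martingale central limit theorem, $\sum_jc_j\G'(w_j)$ is centred normal with variance $v$.

Let $g$ be a fixed finite linear combination of the $g_i$. The functions $\psi$, $r_g$ and $e_g$ converge uniformly to their starred versions, and $P$ and $\Pi$ converge in total variation. Comparing $\beta$ in \eqref{eq:ridge} with the coefficient vector of $g$ yields
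\[
v\le\|(\psi_*-r_{g,*},\,e_{g,*})\|_{\mathcal H_*}^2 .
\]
The map $g\mapsto(r_{g,*},-e_{g,*})\in\mathcal H_*$ is linear and continuous under bounded pointwise convergence. By the monotone class theorem, the inequality extends to all bounded measurable $g$. Hence $v\le\operatorname{Var}\sum_jc_j\G(w_j)$.

If $\nu_n=\nu_*$ for all $n$, the reverse inequality holds for each $v_n$, by the definition of $\phi_w$. In that case $\G'$ has the law of $\G$. This proves the weak convergence, the existence of a tight version, and the convergence of the risk at $\nu_*$.

For a general sequence, $\G'$ is a centred Gaussian process whose covariance is dominated by that of $\G$. On each finite set, $\G$ is then distributed as $\G'$ plus an independent centred vector. Jensen's inequality and separability give $\E\|\G'\|_S^q\le\E\|\G\|_S^q$. In view of the moment bounds, this completes the proof of (ii).\qed

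\subsection{The lower bound}\label{sec:lower}
From here on $\nu$ is fixed. By separability of $\G$, it suffices to prove (iii) for finite $S$. We may also assume $\rho\ne1$. Indeed, if $\rho=1$, every ball around $\nu$ contains a ball around $(1+a)\nu$ for small $a>0$, and the covariance $P(\psi_w\psi_{w'})$ is continuous in $a$.

Let $\mathcal V\subset\mathcal H$ be the span of $\{\phi_w:w\in S\}$. If $\mathcal V=\{0\}$, there is nothing to prove. Otherwise fix an orthonormal basis $(\phi^i)$ of $\mathcal V$. We write $\phi=(u,v)$ for an element of $\mathcal V$, using versions that are linear in $\phi$. The component $v$ is absent if $\rho>1$. Constants may now depend on $\mathcal V$ and $\phi$.

\subsubsection{Least favourable directions}
Define
\[
H_\phi\equiv\alpha^{-1}R*(u\cdot P),\qquad
s_\phi(x,y)\equiv\begin{cases}\alpha^{-1}u(y-x+1),&x>1,\\(1-\alpha)^{-1}v(x,y),&x\le1,\ \rho<1.\end{cases}
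\]

\begin{lemma}\label{lem:score}
We have $H_\phi\in\mathcal M_0$ and $H_\phi f_w=\langle\phi_w,\phi\rangle_{\mathcal H}$. Moreover,
\begin{equation}\label{eq:score}
Q[H_\phi](x,\dd y)=s_\phi(x,y)\,Q(x,\dd y)
\end{equation}
for all $x>1$ and, when $\rho<1$, for $\varpi$-almost all $x\le1$.
\end{lemma}
\begin{proof}
The conditions $Pu=0$ and $\int v(x,y)Q(x,\dd y)=0$ for $\varpi$-almost all $x$ define a closed subspace of $\mathcal H$. It contains every $(\psi_w,0)$ and every $(r_g,-e_g)$, and hence it contains $\mathcal V$. So $H_\phi\in\mathcal M_0$, and \eqref{eq:dual} gives
\[
H_\phi f_w=\alpha^{-1}P(u\psi_w)=\langle(\psi_w,0),\phi\rangle_{\mathcal H}=\langle\phi_w,\phi\rangle_{\mathcal H}.
\]
For $x>1$, \eqref{eq:score} is the identity $P*H_\phi=\alpha^{-1}u\cdot P$. If $\rho<1$, the orthogonality of $\phi$ and $(r_g,-e_g)$ gives
\[
\int\varpi(\dd x)\int g(x,y)\,Q[H_\phi](x,\dd y)=H_\phi k_g=\frac{P(ur_g)}\alpha=\frac{\Pi(ve_g)}{1-\alpha}=\frac{\Pi(vg)}{1-\alpha}
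\]
for all bounded $g$. This is \eqref{eq:score} for $\varpi$-almost all $x$.
\end{proof}

Put $\iota_\phi(x)\equiv\int s_\phi(x,y)^2Q(x,\dd y)$. This function is constant on $(1,\infty)$, and
\begin{equation}\label{eq:info}
\pi\iota_\phi=\|\phi\|_{\mathcal H}^2.
\end{equation}
For $\rho>1$ we interpret $\pi\chi$ as the constant value of $\chi$ on $(1,\infty)$. Call $x$ \emph{regular} if $s_\phi(x,\cdot)$ is defined, \eqref{eq:score} holds, and $\iota_\phi(x)<\infty$, for all $\phi\in\mathcal V$. All $x>1$ are regular. When $\rho<1$, so are $\varpi$-almost all $x\le1$.

\subsubsection{A shifted submodel}
Let $\mu_\phi$ be the restriction of $H_\phi$ to $(0,\infty)$, and put $h\equiv n^{-1/2}$. The natural perturbation $\nu+h\mu_\phi$ need not be nonnegative, so we first add a small positive measure. Let $\kappa_0$ and $\kappa$ be the probability measures proportional to
\[
\nu+\sum_i|\mu_{\phi^i}|\qquad\text{and}\qquad\sum_{j\ge1}j^{-3}\kappa_0^{*j},
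\]
respectively. Since $\sum_{0<i<j}i^{-3}(j-i)^{-3}\le20j^{-3}$, we have
\begin{equation}\label{eq:kappa}
|\mu_\phi|\le C\kappa,\qquad\kappa*\kappa\le C\kappa .
\end{equation}

If $\rho<1$, then $P(T,\infty)=o(1/T)$. By the Cauchy--Schwarz inequality, $(|u|\cdot P)(T,\infty)=o(T^{-1/2})$. As $|R|\le e^{2\lambda}P$, it follows that $\kappa_0(T,\infty)=o(T^{-1/2})$. The bound $\kappa_0^{*j}(T,\infty)\le j\kappa_0(T/j,\infty)$ and dominated convergence give the same for $\kappa$. Hence $\int(z\wedge n)\,\dd\kappa=o(\sqrt n)$ in this case.

We can therefore choose $\gamma=\gamma_n\to0$ with $\gamma/h\to\infty$ and, if $\rho<1$,
\begin{equation}\label{eq:gamma}
\gamma\int(z\wedge n)\,\kappa(\dd z)\to0.
\end{equation}
Set
\[
\nu_{n,\phi}\equiv\nu+\gamma\kappa+h\mu_\phi .
\]
For fixed $\phi$ and large $n$, we have $\nu\le\nu_{n,\phi}\le\nu+2\gamma\kappa\le2\nu_{n,0}$. Let $Q_{n,\phi}$ be the corresponding transition kernel and $\mathbb P_{n,\phi}$ the law of $\mathcal D_n$.

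The measure $\kappa$ may have infinite mean. When $\rho<1$ we therefore also use
\[
\nu'_{n,\phi}\equiv\nu+\one_{(0,n]}\cdot(\gamma\kappa+h\mu_\phi),
\]
and when $\rho>1$ we put $\nu'_{n,\phi}\equiv\nu_{n,\phi}$. In the first case, the expected number of jobs removed from $[0,n]$ by the truncation is at most $2n\gamma\kappa(n,\infty)$. By \eqref{eq:gamma}, in both cases,
\begin{equation}\label{eq:trunc}
\dist(\nu'_{n,\phi},\nu)\to0,\qquad\|\mathbb P'_{n,\phi}-\mathbb P_{n,\phi}\|_1\to0 .
\end{equation}

\begin{lemma}\label{lem:LAN}
There are $\mathcal V$-valued statistics $\Delta_n$, converging in law under $\mathbb P_{n,0}$ to a standard Gaussian vector $\Delta$, such that for every $\phi\in\mathcal V$,
\[
\log\frac{\dd\mathbb P_{n,\phi}}{\dd\mathbb P_{n,0}}=\langle\phi,\Delta_n\rangle_{\mathcal H}-\tfrac12\|\phi\|_{\mathcal H}^2+o_{\mathbb P_{n,0}}(1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a single transition.} Since $\nu_{n,\phi}\le2\nu_{n,0}$, we can write $Q_{n,\phi}=(1+h\zeta_\phi)\cdot Q_{n,0}$. For every $x$, the function $\zeta_\phi(x,\cdot)$ is centred under $Q_{n,0}(x,\cdot)$, and \eqref{eq:Taylor} gives
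\begin{equation}\label{eq:L1}
\int|\zeta_\phi(x,y)|\,Q_{n,0}(x,\dd y)\le C.
\end{equation}
Put $\bar\mu=\mu_\phi(0,\infty)$. By \eqref{eq:Taylor},
\[
e^{h\bar\mu}Q_{n,\phi}-Q_{n,0}=e^{-\gamma}\sum_{j\ge1}\frac1{j!}\Big(Q\big[(\gamma\kappa+h\mu_\phi)^{(j)}\big]-Q\big[(\gamma\kappa)^{(j)}\big]\Big).
\]
Fix a regular $x$. Since $\mu_\phi=H_\phi+\bar\mu\delta_0$, the term $j=1$ is $e^{-\gamma}h(s_\phi+\bar\mu)\cdot Q$. By \eqref{eq:kappa} and Lemma~\ref{lem:merge}(b), the variation measure of the remaining terms is at most
\[
\sum_{j\ge2}\frac{(\gamma+Ch)^j-\gamma^j}{j!}\,Q[\kappa^{(j)}]\le Ch\gamma\,Q[\kappa]\le Ch\,\big(Q_{n,0}-e^{-\gamma}Q\big).
\]
Let $\theta\in[0,1]$ be the density of $e^{-\gamma}Q(x,\cdot)$ with respect to $Q_{n,0}(x,\cdot)$, so that $\int(1-\theta)\,\dd Q_{n,0}=1-e^{-\gamma}\le\gamma$. We have shown that
\[
e^{h\bar\mu}(1+h\zeta_\phi)=1+h\theta(s_\phi+\bar\mu)+\cO\big(h(1-\theta)\big),
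\]
and therefore
\begin{equation}\label{eq:zeta}
|\zeta_\phi-\theta s_\phi|\le C\big(1-\theta+h+h\theta|s_\phi|\big).
\end{equation}

Moreover, $\theta\to1$ in $Q(x,\cdot)$-probability, and so
\[
\int\theta^2s_\phi^2\,\dd Q_{n,0}=e^{-\gamma}\int\theta s_\phi^2\,\dd Q\longrightarrow\iota_\phi(x).
\]
For $a>0$ and large $n$, \eqref{eq:zeta} shows that $|\zeta_\phi|\le2\theta|s_\phi|$ on $\{h|\zeta_\phi|>a\}$. Consequently, for $\phi=\sum_it_i\phi^i$,
\begin{equation}\label{eq:three}
\begin{gathered}
\int\zeta_\phi^2\,\dd Q_{n,0}\to\iota_\phi(x),\qquad\int\zeta_\phi^2\one_{\{h|\zeta_\phi|>a\}}\,\dd Q_{n,0}\to0,\\
\int\Big(\zeta_\phi-\sum_it_i\zeta_{\phi^i}\Big)^2\dd Q_{n,0}\to0 .
\end{gathered}
\end{equation}
As functions of the regular state $x$, these three integrals are bounded by $C(1+\sum_i\iota_{\phi^i}(x))$. By translation invariance they are constant on $(1,\infty)$.

\emph{Step 2: averaging along the chain.} Let $A_k=I_k$ if $\rho>1$. If $\rho<1$, let $A_k$ indicate that $k\ge\sigma$ and $W_k$ is regular. We claim that under $\mathbb P_{n,0}$:
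\begin{enumerate}
\item[(1)] the last $k<n$ with $A_k=0$, if there is one, is bounded in probability;
\item[(2)] if $\chi_n\to\chi$ is any of the three convergences in \eqref{eq:three}, then $n^{-1}\sum_{k<n}A_k\chi_n(W_k)\to\pi\chi$ in probability.
\end{enumerate}
If $\rho>1$, the inequality $\nu_{n,0}\ge\nu$ lets us couple the workload above a workload with parameter $\nu$. The latter tends to infinity, and both claims follow.

If $\rho<1$, then by \eqref{eq:trunc} we may argue under $\nu'_{n,0}$, to which Lemma~\ref{lem:occ} applies. Stationarity of $\pi'$ gives $(Q')^k(0,\cdot)\le\pi'/(1-\rho')$ for all $k$. By the density bounds following \eqref{eq:PK}, this measure is at most $C\varpi$ on $[0,1]$. So almost surely only regular states are visited from time $\sigma$ onwards, which proves (1). The same bound gives
\[
\E\,A_k|f(W_k)|\le C\pi|f|
\]
for every $f$ that is constant on $(1,\infty)$. By dominated convergence, $\chi_n\to\chi$ in $L^1(\pi)$. We may thus replace $\chi_n$ by $\chi$, and then $\chi$ by a bounded truncation, with an arbitrarily small error. Lemma~\ref{lem:occ}(a) now gives (2).

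\emph{Step 3: conclusion.} The likelihood ratio is $\prod_{k<n}(1+h\zeta_\phi(W_k,W_{k+1}))$. By (1) and \eqref{eq:L1}, the product of the factors with $A_k=0$ tends to one in probability.

Consider the martingale differences $y_k(\phi)=hA_k\zeta_\phi(W_k,W_{k+1})$. By (2) and \eqref{eq:info}, they satisfy the conditional Lindeberg condition, and the sum of their conditional variances tends to $\|\phi\|_{\mathcal H}^2$ in probability. These two conditions imply that $\max_k|y_k(\phi)|\to0$ and $\sum_ky_k(\phi)^2\to\|\phi\|_{\mathcal H}^2$ in probability, and that $\sum_ky_k(\phi)$ is asymptotically centred normal with that variance \cite[Theorem 2.23 and Corollary 3.1]{HH}.

Put $\Delta_n=\sum_i\phi^i\sum_ky_k(\phi^i)$. The third convergence in \eqref{eq:three} and Lenglart's inequality give $\sum_ky_k(\phi)=\langle\phi,\Delta_n\rangle_{\mathcal H}+o_{\mathbb P}(1)$. The Cram\'er--Wold device and a Taylor expansion of $\log(1+y)$ complete the proof.
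\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\vartheta_n(\phi)=(B'_{n,\phi}(w))_{w\in S}$. By Lemma~\ref{lem:score},
\[
\sqrt n\big(\vartheta_n(\phi)-\vartheta_n(0)\big)\longrightarrow(H_\phi f_w)_{w\in S}=\big(\langle\phi_w,\phi\rangle_{\mathcal H}\big)_{w\in S}.
\]
This convergence and Lemma~\ref{lem:LAN} are the hypotheses of the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW}. It states that for any estimators $T_n$, and any continuous loss $\ell\ge0$ with convex symmetric sublevel sets,
\[
\sup_{F\subset\mathcal V\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\phi\in F}\ \E_{n,\phi}\,\ell\big(\sqrt n(T_n-\vartheta_n(\phi))\big)\ge\E\,\ell\big((\langle\phi_w,\Delta\rangle_{\mathcal H})_{w\in S}\big).
\]
The vector on the right has the law of $(\G(w))_{w\in S}$. Take $\ell=\|\cdot\|_S^q\wedge A$. Since $\ell$ is bounded, \eqref{eq:trunc} allows us to compute the expectations on the left under $\nu'_{n,\phi}$. For finite $F$, these parameters eventually lie within distance $\eta$ of $\nu$. Letting $A\to\infty$ proves (iii).
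\end{proof}

\subsection{Comparison of the variances}
It remains to prove (iv). Put $v_0\equiv\nu f_w^2=B(w)(1-B(w))/\lambda>0$.

\emph{Positivity.} Let $H=f_w\cdot\nu\in\mathcal M_0$, and let $\Xi$ be the sum of $f_w(z_i)$ over the jobs arriving in $(0,1]$. Then $\E\Xi=0$ and $\E\Xi^2=v_0$. Conditioning on the number of arrivals shows that $Q[H](x,A)=\E_x[\Xi\,\one_A(W_1)]$. If $\rho<1$, then for every bounded $g$, by \eqref{eq:dual} and the Cauchy--Schwarz inequality,
\begin{align*}
v_0=H(f_w-k_g)+Hk_g&=\E\big[\Xi\,(\psi_w-r_g)(J_1)\big]+\E_\varpi\big[\Xi\,e_g(W_0,W_1)\big]\\
&\le\sqrt{v_0}\,\Big(\sqrt{P(\psi_w-r_g)^2}+\sqrt{\Pi e_g^2}\Big)\le\sqrt{v_0}\,\|(\psi_w-r_g,e_g)\|_{\mathcal H}.
\end{align*}
By \eqref{eq:V}, $V(w)\ge v_0$. The same computation without $g$ gives $P\psi_w^2\ge v_0$ at every load, which covers $\rho\ge1$.

\emph{Strict improvement.} For $\rho\ge1$, $V=V^\circ$ by definition. Suppose $\rho<1$ and $V(w)=V^\circ(w)$. Then $\phi_w=(\psi_w,0)$. By \eqref{eq:score}, $H=H_{\phi_w}$ satisfies $Q[H](x,\cdot)=0$ for Lebesgue-almost all $x\in(0,1)$. Let $x\uparrow1$ through such points. Since $\Phi$ is continuous in $x$, testing against bounded continuous functions gives $P*H=Q[H](1,\cdot)=0$. Thus $H=0$. Lemma~\ref{lem:score} then gives $V(w)=Hf_w=0$, a contradiction.

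\emph{Light traffic.} Fix $B$ with finite mean and let $\lambda\downarrow0$. The function $f=\lambda f_w$ does not depend on $\lambda$. Take $\varphi\in C^1(\mathbb R)$ with compact support in $(0,\infty)$, and put
\[
g(x,y)=\lambda^{-1}\sum_{j\ge0}\varphi'(y-j).
\]
Then $\lambda g$ is bounded and vanishes at $y=0$. With probability $1-\cO(\lambda)$, an interval started from $\varpi$ starts empty and receives no jobs. Hence $\Pi e_g^2\le\Pi g^2=\cO(1/\lambda)$ and, uniformly in $z$,
\[
\lambda k_g(z)=\int_0^1\sum_{j\ge0}\varphi'(z-s-j)\,\dd s+\cO(\lambda)=\varphi(z)+\cO(\lambda).
\]
Since $\|R-\delta_0\|_1=\cO(\lambda)$, we get $\lambda(\psi_w-r_g)=f-\varphi+\cO(\lambda)$ uniformly. Moreover $(f-\varphi)(0)=0$, and $P=e^{-\lambda}\delta_0+\lambda B+\cO(\lambda^2)$ in total variation. Therefore
\[
P(\psi_w-r_g)^2=\lambda^{-1}\int(f-\varphi)^2\dd B+\cO(1).
\]
Finally, $\alpha\le\rho=\cO(\lambda)$ and $V^\circ(w)\ge v_0/\alpha$. By \eqref{eq:V},
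\[
\limsup_{\lambda\downarrow0}\frac{V(w)}{V^\circ(w)}\le\frac{\int(f-\varphi)^2\,\dd B}{B(w)(1-B(w))}.
\]
Such functions $\varphi$ are dense in $L^2(B)$, so the limit is zero. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:main} determines the first-order asymptotic risk in the problem of Hansen and Pitts. It also delimits the role of the screening in \cite{JK}. Screening always gives the parametric rate, and it gives the optimal constant when $\rho\ge1$. In a stable queue the boundary transitions improve the constant at every point with $0<B(w)<1$, and in light traffic they remove almost all of the variance.

The result has three limitations. First, at load exactly one the minimax constant is always attained by $\check B_n$, but for $\widehat B_n$ we proved only convergence at the fixed parameter, under a $z\log z$ moment. We do not know whether a single estimator is locally asymptotically minimax on all of $\mathcal N$. Second, the remainders are uniform only locally in $\nu$, and the light-traffic statement takes $n\to\infty$ before $\lambda\downarrow0$. Third, the minimum-distance step and the test functions were chosen for generality, and we make no claim about their computational cost or small-sample performance.

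It would be of interest to evaluate \eqref{eq:V} for standard service-time distributions, and to find the exact order of $V(w)$ in light traffic. The identity \eqref{eq:merge} uses only the form of the reflection map, so it may also be useful for storage systems with other L\'evy inputs.

\begin{thebibliography}{99}
\bibitem{Asm} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{BG} B. Buchmann and R. Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31 (2003).
\bibitem{Cha} G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34 (1987).
\bibitem{Coca} A. J. Coca. Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170 (2018).
\bibitem{DM} A. V. den Boer and M. Mandjes. Convergence rates of Laplace-transform based estimators. \emph{Bernoulli} 23 (2017).
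\bibitem{Dud} R. M. Dudley. The order of the remainder in derivatives of composition and inverse operators for $p$-variation norms. \emph{Ann. Statist.} 22 (1994).
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HP} M. B. Hansen and S. M. Pitts. Nonparametric inference from the M/G/1 workload. \emph{Bernoulli} 12 (2006).
\bibitem{JK} R. Jacobovic and B. Kobzantsev. Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472 (2026).
\bibitem{NR} R. Nickl and M. Rei\ss. A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263 (2012).
\bibitem{NMR} D. Nieman, M. Mandjes and L. Ravner. Input estimation from discrete workload observations in a L\'evy-driven storage system. arXiv:2205.09980 (2022).
\bibitem{Rav} L. Ravner. Nonparametric estimation of the job-size distribution for an M/G/1 queue with Poisson sampling (2026).
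\bibitem{RBM} L. Ravner, O. Boxma and M. Mandjes. Estimating the input of a L\'evy-driven queue by Poisson sampling of the workload process. \emph{Bernoulli} 25 (2019).
\bibitem{Trabs} M. Trabs. Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015).
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67 (1936).
\end{thebibliography}
\end{document}
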